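\documentclass[onecolumn,amsmath,amssymb,11pt,a4paper]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\im}{\mathop{\rm Im}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eop}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Continuously varying exponents for internal absorption\\ at marginal fixed points of imitation dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Under strict proportional imitation a population of $N$ players can freeze at a mixed equilibrium, provided $N$ allows that equilibrium to be realised exactly. We ask what happens at such population sizes when the linearised replicator dynamics has one undamped oscillation and is otherwise stable. The answer depends on an explicit function $\beta\in(1/2,2]$ of the payoffs. In neutrally stable rock-paper-scissors games, started from a fixed interior point other than the centre, we prove that the probability of internal absorption has a limit strictly between $0$ and $1$ if $\beta<1$. It is of order $1/\log N$ if $\beta=1$ and of order $N^{1-\beta}$ if $1<\beta<2$. It is zero in zero-sum games, which have $\beta=2$. At a supercritical Hopf point with $\beta<2$, and for starting points in its basin but off its strong stable manifold, absorption occurs with probability tending to one. The time required is of order $N^{2/3}$, $N^{2/3}\log N$ or $N^{2\beta/3}$ in the same three regimes. For the four-species hypercycle the time exponent is $4/3$ at equal rates, and takes a dense set of values in $(2/3,4/3]$ as the rates vary over the rationals.
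\end{abstract}

\maketitle

\section{Introduction}
Demographic noise matters most in evolutionary games when the deterministic dynamics has no linear restoring force. Two such situations have received much attention: (i) neutrally stable cycles, across which a population of size $N$ diffuses until a strategy is lost after a time of order $N$ \cite{rmf,df,bfp}, and (ii) Hopf bifurcations, at which fluctuations are anomalously large and slow \cite{dpt,adp}. In these models the noise is non-degenerate at the fixed point. The model parameters then affect prefactors, but not the powers of the system size.

Strict proportional imitation \cite{helbing,schlag} is different, because its noise switches off at a mixed equilibrium. Galla \cite{galla} observed that a finite population can be trapped there, and called this internal absorption. He found it in the Hawk-Dove game and in stable rock-paper-scissors games. He did not find it in his two neutrally stable examples, zero-sum rock-paper-scissors and Matching Pennies. The same paper refines the notion of drift reversal \cite{tch,ct} by treating the expected change of the distance from the fixed point as a local quantity.

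Here we ask how likely internal absorption is, and how long it takes, exactly at the threshold of stability. At a distance of $\rho$ individuals from the fixed point, the local drift caused by the noise is of order one, and the diffusion coefficient is of order $\rho$. These two effects balance on all scales, so that the ratio $\beta$ of their amplitudes becomes an exponent. We compute $\beta$ from the payoff matrix. We then prove that it determines the order of the absorption probability in all neutrally stable rock-paper-scissors games (Theorem \ref{th:centre}), and the order of the absorption time at supercritical Hopf points (Theorem \ref{th:hopf}, which needs an accessibility hypothesis in the extreme case $\beta=2$). Both results concern population sizes at which the equilibrium is a possible state. A well-mixed population thus has critical exponents that depend continuously on the payoffs. For example, suppose that rock plays for $k$ times the usual stake. The centre is neutrally stable for every $k$. The probability of freezing there is zero for $k=1$, of order $N^{-7/16}$ for $k=7$, and bounded away from zero for each $k\geq 25$.

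The closest rigorous work is that of Crane, Georgiou, Volkov, Wade and Waters \cite{urn} on the simple harmonic urn. Up to time scale and orientation, this is the chain obtained by linearising the imitation rates of Matching Pennies about the centre. They prove that it is transient and has a squared Bessel scaling limit, which corresponds to $\beta=2$ in our notation. They obtain other exponents by removing balls from the urn at the coordinate axes. In our setting the update rule is fixed and the game selects the exponent, and we treat the full nonlinear process, including its boundary and any damped modes. The principle that recurrence is decided by the ratio of radial to transverse noise is known for random walks without drift \cite{gmmw}, and rests on Lamperti's method \cite{lamperti}. Absorption in stochastic differential equations whose noise vanishes at a fixed point is studied in \cite{tw}. Our proofs combine Lamperti-type test functions with the perturbed test functions of stochastic averaging \cite{kushner}.

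Sec. \ref{sec:def} defines the process and the number $\beta$. Neutrally stable cyclic games are treated in Sec. \ref{sec:centre} and Hopf points in Sec. \ref{sec:hopf}. Sec. \ref{sec:hyper} applies the latter result to the hypercycle, and Sec. \ref{sec:concl} concludes. A combinatorial lemma is proved in the Appendix.

\section{General definitions}\label{sec:def}
\subsection{Strict imitation in finite populations}
There are $N$ players and $S$ strategies, $n_i$ players use strategy $i$, and $x_i=n_i/N$. The payoff matrix $A=(a_{ij})$ has zero diagonal. Conversions from $i$ to $j$ occur at total rate
\be\label{eq:rates}
T_{i\to j}=N x_ix_j\max\{(Ax)_j-(Ax)_i,\,0\}.
\ee
Up to the unit of time this is the process of \cite{galla}. Because the diagonal vanishes, it does not matter whether self-interaction is included. With our unit of time, $x$ converges in probability as $N\to\infty$, uniformly on bounded time intervals, to the solution of the replicator equation $\dot x_i=x_i[(Ax)_i-x\cdot Ax]$, whenever the initial conditions converge \cite{kurtz}.

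Let $p$ be an interior fixed point, so that all entries of $Ap$ are equal. {\em Throughout, $p$ is rational and $N\to\infty$ along sizes for which $Np$ is an integer vector.} The state $n=Np$ is then absorbing. We write $\tau\leq\infty$ for the time at which it is reached.

The deviation $z=n-Np$ lies in the lattice $\Lambda=E\cap\mathbb{Z}^S$, where $E=\{z\in\mathbb{R}^S:\sum_iz_i=0\}$. For each pair $e=(i,j)$ with $i<j$, let $v_e$ have entry $-1$ at $i$, entry $+1$ at $j$ and zeros elsewhere. Put
\be
\ell_e(z)=v_e\cdot Az,\qquad \lambda_e=x_ix_j\,\ell_e(z),\qquad \partial_e=v_e\cdot\nabla_z .
\ee
The generator of the process and the derivative along the replicator flow are
\be
\LL U(z)=\sum_e|\lambda_e|\left[U(z+v_e\sgn\lambda_e)-U(z)\right],\qquad \FF U=\sum_e\lambda_e\,\partial_eU .
\ee
If $U$ measures the distance from $p$, then $\LL U$ is the local drift in the sense of \cite{galla}.

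\subsection{Marginal fixed points and the exponent $\beta$}
The Jacobian of the replicator equation at $p$ acts on $E$ by $Jz=\sum_ep_ip_j\ell_e(z)v_e$. We call $p$ {\em marginal} if $J$ has simple eigenvalues $\pm\ii\omega$, $\omega>0$, and all its other eigenvalues have negative real part. Choose an eigenvector $u$ and a complex linear form $\zeta$ with
\be
Ju=\ii\omega u,\qquad \zeta(Jz)=\ii\omega\,\zeta(z),\qquad\zeta(u)=1 .
\ee
Then $z=2\re[\zeta(z)u]+y$, where $y$ lies in the stable subspace of $J$. Define
\be
b_e=\zeta(v_e),\qquad c_e=p_ip_j\,\ell_e(u),
\ee
and
\be\label{eq:beta}
\kappa=\frac{\sum_e|b_e|^2|c_e|\cos\left[2\arg(b_ec_e)\right]}{\sum_e|b_e|^2|c_e|},\qquad\qquad \beta=\frac{3-\kappa}{3+\kappa}.
\ee
These numbers do not depend on the normalisation of $u$ or on the orientation of the pairs. Since $\sum_eb_ec_e=\zeta(Ju)=\ii\omega$, not all products $b_ec_e$ are real. Hence $-1\leq\kappa<1$ and $1/2<\beta\leq2$. We have $\beta=2$ exactly when $\re(b_ec_e)=0$ for all $e$.

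To see the meaning of $\beta$, put $y=0$ and $\zeta(z)=\rho e^{\ii\theta}$, and replace $x_ix_j$ by $p_ip_j$. Then
\be\label{eq:local}
\lambda_e=2\rho\re(c_ee^{\ii\theta}),\qquad\partial_e\rho=\re(b_ee^{-\ii\theta}),\qquad\rho\,\partial_e^2\rho=[\im(b_ee^{-\ii\theta})]^2 .
\ee
It follows that $\frac12\sum_e|\lambda_e|\partial_e^2f(\rho)=\alpha_0(\theta)\rho f''+\mu_0(\theta)f'$, where
\be
\alpha_0=\sum_e|\re(c_ee^{\ii\theta})|\,[\re(b_ee^{-\ii\theta})]^2,\qquad
\mu_0=\sum_e|\re(c_ee^{\ii\theta})|\,[\im(b_ee^{-\ii\theta})]^2 .
\ee
The averages over $\psi$ of $|\cos\psi|\cos^2(\psi-\phi)$ and $|\cos\psi|\sin^2(\psi-\phi)$ are $(3\pm\cos2\phi)/(3\pi)$ respectively. The averages of $\alpha_0$ and $\mu_0$ over $\theta$ therefore satisfy
\be\label{eq:ratio}
\bar\alpha_0>0,\qquad\bar\mu_0=\beta\,\bar\alpha_0 .
\ee
This suggests that the radius behaves like a diffusion with generator $\bar\alpha_0(\rho f''+\beta f')$, which can reach the origin exactly when $\beta<1$. We use this picture only as a guide to choosing test functions. All estimates below are for the discrete process.

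\subsection{Expansion of the generator and accessibility}
The letters $c$ and $C$ denote positive constants independent of $N$, which may change from line to line. We fix $\nu=1/30$. Since $|\lambda_e|\leq C|z|$, Taylor's formula gives
\begin{eqnarray}
\LL U&=&\FF U+O\left(|z|\,{\rm Lip}(\nabla U)\right),\label{eq:t1}\\
\LL U&=&\FF U+\frac12\sum_e|\lambda_e|\,\partial_e^2U+O\left(|z|\sup|\nabla^3U|\right).\label{eq:t2}
\end{eqnarray}
The Lipschitz constant and the supremum are taken over the segments joining $z$ to its neighbours. For a function $f$ of a radial variable we write
\be
f^*(\rho)=\max_{0\leq k\leq3}\ \sup_{|t-\rho|\leq C_0}t^k|f^{(k+1)}(t)|,
\ee
where $C_0$ bounds the change of that variable along one jump.

These expansions say nothing about the last few steps to the origin. Call a step $z\to z+v_e\sgn\ell_e(z)$ with $\ell_e(z)\neq0$ {\em admissible}. Call $p$ {\em accessible} if from every $z\in\Lambda$ some sequence of admissible steps leads to $0$.

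\begin{lemma}\label{lem:acc}
Suppose there are weights $w_e>0$ for which all eigenvalues of $J_wz=\sum_ew_e\ell_e(z)v_e$ on $E$ have negative real part. Then $p$ is accessible. In particular every marginal fixed point with $\beta<2$ is accessible.
\end{lemma}

The proof is in the Appendix. Along a fixed admissible path the rates converge to positive limits as $N\to\infty$. Accessibility thus has the following consequence. For every $K$ there is $\varepsilon_K>0$ such that, for large $N$, the process started at any $|z|\leq K$ follows a prescribed path to $0$ within unit time with probability at least $\varepsilon_K$.

\section{Internal absorption in neutrally stable cyclic games}\label{sec:centre}
\subsection{Definitions and result}
Let $S=3$, with $a_{12},a_{23},a_{31}>0$ and $a_{21},a_{32},a_{13}<0$. The neutrally stable games of this type are those with $\det A=0$ \cite{hs}. We recall the structure that we need.

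The condition $\det A=0$ says that the equations $d_j/d_i=-a_{ij}/a_{ji}$ have a positive solution. Hence $A=BD$, with $B$ antisymmetric and $D={\rm diag}(d_i)$. The kernel of $B$ is spanned by a positive probability vector $q$, and $p\propto D^{-1}q$. As $q^TA=0$, a vector $Ax$ has equal entries only if $x$ is a multiple of $p$. So $p$ is the only interior fixed point, and $J$ is invertible. Put
\be
G=\prod_i(x_i/p_i)^{q_i},\qquad Z=\sum_iq_i\,x_i/p_i,\qquad H=G/Z,\qquad r=\sqrt{1-H}.
\ee
Along the replicator flow both $\log G$ and $\log Z$ have derivative $-x\cdot Ax$, so $H$ is conserved. It vanishes on the boundary of the simplex. By the inequality between weighted arithmetic and geometric means, it has a unique maximum $H(p)=1$, and this maximum is non-degenerate. The linearised flow preserves the Hessian, so $p$ is marginal.

\begin{theorem}\label{th:centre}
Consider a rock-paper-scissors game with $\det A=0$. Let the initial state $n/N$ converge to an interior point $x^0\neq p$, put $r_0=r(x^0)$, and let $P_N=\PP(\tau<\infty)$. Let $s>0$ be the function defined in Eq. (\ref{eq:s}), and $\Sigma(r)=\int_r^1s(t)\,dt$.
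\begin{enumerate}
\item If $\beta<1$, then $P_N\to\Sigma(r_0)/\Sigma(0)\in(0,1)$.
\item If $\beta=1$, then $P_N\log N\to\Sigma(r_0)\in(0,\infty)$.
\item If $1<\beta<2$, then $cN^{1-\beta}\leq P_N\leq CN^{1-\beta}$ for large $N$.
\item One has $\beta=2$ if and only if $A=-A^T$, and then $P_N=0$ for large $N$.
\end{enumerate}
\end{theorem}

The last statement is elementary. For $S=3$ we have $v_e=2\re(b_eu)$, and so
\be
2\re(b_ec_e)=p_ip_j\,\ell_e(v_e)=-p_ip_j(a_{ij}+a_{ji}).
\ee
Thus $\beta=2$ exactly for zero-sum games. The origin can only be entered from a point $\pm v_e$ with $\ell_e(v_e)<0$, and a zero-sum game has no such pair. This is the obstruction noticed in \cite{galla} for Matching Pennies. The other three statements are proved in Secs. \ref{sec:av} and \ref{sec:bdry}, after an example.

\subsection{Rock-paper-scissors with unequal stakes}
For $k>0$ consider
\be
A=\left(\begin{array}{ccc}0&k&-k\\-1&0&1\\1&-1&0\end{array}\right),
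\ee
which has $\det A=0$ and $p=(1/3,1/3,1/3)$. Here $\omega=\sqrt{2k+1}/3$, and we may take $\zeta(z)=z_1-\ii\omega(z_2-z_3)$. With suitable orientations the three pairs have
\be
(b_e,c_e)=\left(1+\ii\omega,\ \frac{1+3\ii\omega}{12}\right),\quad\left(1-\ii\omega,\ \frac{-1+3\ii\omega}{12}\right),\quad\left(2\ii\omega,\ \frac16\right).
\ee
Inserting these in Eq. (\ref{eq:beta}) gives
\be
\kappa=\frac{k^2-10k-3-(2k+1)\sqrt{2k+2}}{(k+1)(k+5)+(2k+1)\sqrt{2k+2}} .
\ee
This equals $-1$ at $k=1$ and tends to $1$ as $k\to\infty$. Every value of $\beta$ in $(1/2,2]$ therefore occurs, and so does every decay exponent between $0$ and $1$. For instance $k=7$ gives $\beta=23/16$, and $k=31$ gives $\beta=67/71$.

In terms of $t=\sqrt{2k+2}$ the numerator is $(t^4-4t^3-24t^2+4t+32)/4$. This polynomial is positive at $t=0$ and negative at $t=\sqrt2$, and by Descartes' rule it has at most two positive roots. There is thus a single critical stake, $k_c\approx24.77$. The probability of internal absorption has a positive limit exactly when $k>k_c$.

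\subsection{Averaging the local drift}\label{sec:av}
From now on in this section $\beta<2$. The Hessian of $H$ at $p$ is invariant under the linearised flow, so we can normalise $\zeta$ to have $r^2=|\zeta(x-p)|^2+O(|x-p|^3)$. Put $\theta=\arg\zeta(x-p)$ and $\rho=Nr$.

For an interior point $x\neq p$, the concave function $G-H(x)Z$ is positive at $p$ and zero at $x$. Hence $r$ has a positive derivative along each ray from $p$. It follows that $(r,\theta)$ are polar coordinates on the interior of the simplex, and that $|\zeta(x-p)|/r$ is a smooth positive function of $(r,\theta)$ for $0\leq r<1$. The flow reads $\dot r=0$, $\dot\theta=\Omega(r,\theta)$. The function $\Omega$ is smooth, equals $\omega$ at $r=0$, and is positive because there is no other interior fixed point.

Define
\be
\alpha(r,\theta)=\frac1{2\rho}\sum_e|\lambda_e|(\partial_e\rho)^2,\qquad\mu(r,\theta)=\frac12\sum_e|\lambda_e|\,\partial_e^2\rho .
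\ee
These functions do not depend on $N$, and they reduce to $\alpha_0$ and $\mu_0$ at $r=0$. Each is a sum of terms $|\re(c_ee^{\ii\theta})|$ multiplied by functions that are smooth for $0\leq r<1$. Let $\bar\alpha(r)$ and $\bar\mu(r)$ be their time averages over the orbit, that is, their averages with weight $d\theta/\Omega$. Both are smooth. Since $J$ is invertible, no $\ell_e$ vanishes identically on $E$, and so $\bar\alpha>0$. By Eq. (\ref{eq:ratio}) we can define
\be\label{eq:s}
s(r)=r^{-\beta}m(r),\qquad m(r)=\exp\int_0^r\left(\beta-\frac{\bar\mu(t)}{\bar\alpha(t)}\right)\frac{dt}{t},
\ee
with $m$ smooth and positive on $[0,1)$. It satisfies $\bar\alpha\,rs'+\bar\mu\,s=0$.

To remove the dependence on the angle, set $\hat\alpha=\int_0^\theta(\bar\alpha-\alpha)\,d\theta'/\Omega$ and $\hat\mu=\int_0^\theta(\bar\mu-\mu)\,d\theta'/\Omega$. These are periodic in $\theta$ and have locally Lipschitz first derivatives. For a function $f$ put
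\be
\tilde f=f(\rho)+\hat\alpha\,\rho f''(\rho)+\hat\mu\,f'(\rho),
\ee
so that $\FF\tilde f=(\bar\alpha-\alpha)\rho f''+(\bar\mu-\mu)f'$.

Fix $r_1\in(r_0,1)$. Constants in this subsection may depend on $r_1$. On a neighbourhood of $\{r\leq r_1\}$ the $k$-th derivatives with respect to $z$ are $O(\rho^{1-k})$ for $\rho$, and $O(\rho^{-k})$ for $r$ and $\theta$. Apply Eq. (\ref{eq:t2}) to $f(\rho)$ and Eq. (\ref{eq:t1}) to the two correction terms. For $\rho$ between a large constant and $r_1N$ this gives
\be\label{eq:av}
\LL\tilde f=\bar\alpha\,\rho f''+\bar\mu\,f'+O(f^*/\rho).
\ee
We use the two functions
\be
f_\pm(\rho)=\int_\rho^{r_1N}t^{-\beta}m(t/N)\,(1\pm t^{-\nu})\,dt .
\ee
For these $f_\pm^*=O(\rho^{-\beta})$, and Eq. (\ref{eq:av}) becomes
\be
\LL\tilde f_\pm=\pm\nu\,\bar\alpha\,m\,\rho^{-\beta-\nu}+O(\rho^{-\beta-1}).
\ee
If $K$ is a sufficiently large constant, then $\LL\tilde f_+>0>\LL\tilde f_-$ on the annulus $K<\rho<r_1N$. In particular the process leaves this finite set almost surely. Let $\Pi(z)$ be the probability that it leaves on the inner side. On exit, $\tilde f_\pm=f_\pm(K)+O(K^{-\beta})$ on the inner side and $\tilde f_\pm=O(N^{-\beta})$ on the outer side. Optional stopping yields
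\be\label{eq:sandwich}
\frac{\tilde f_+(z)-CN^{-\beta}}{f_+(K)+CK^{-\beta}}\ \leq\ \Pi(z)\ \leq\ \frac{\tilde f_-(z)+CN^{-\beta}}{f_-(K)-CK^{-\beta}} .
\ee
When $\rho/N\to r_0$, both numerators are asymptotic to $N^{1-\beta}\int_{r_0}^{r_1}s$. Both denominators are asymptotic to $N^{1-\beta}\int_0^{r_1}s$ if $\beta<1$, and to $\log N$ if $\beta=1$. If $\beta>1$ and $K$ is large, they converge to positive constants.

Now let $\Pi^0(z)$ be the probability of reaching $0$ before $\{r\geq r_1\}$. By Lemma \ref{lem:acc}, $c\,\Pi\leq\Pi^0\leq\Pi$ on the annulus.

For $\beta\leq1$ more is true. In that case $f_+(K)\to\infty$, so the lower bound in Eq. (\ref{eq:sandwich}) shows that $\Pi\to1$ on any fixed finite set of starting points $z$. Let $\epsilon_N$ be the maximum of $1-\Pi^0$ on $\{\rho\leq K\}$. Start in that set, and wait until the process either completes a prescribed path to $0$ or departs from it. In the second case it lies in a fixed finite set. Therefore $\epsilon_N\leq(1-c)(\epsilon_N+o(1))$. This gives $\epsilon_N\to0$, and so $\Pi^0/\Pi\to1$.

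In summary, along any sequence of starting points with $r\to r_0$,
\be\label{eq:pi0}
\Pi^0\to\frac{\int_{r_0}^{r_1}s}{\int_0^{r_1}s}\quad(\beta<1),\qquad
\Pi^0\log N\to\int_{r_0}^{r_1}s\quad(\beta=1),\qquad
c\leq \frac{\Pi^0}{N^{1-\beta}}\leq C\quad(\beta>1).
\ee

\subsection{The boundary of the simplex}\label{sec:bdry}
The preceding estimates are not uniform as $r_1\to1$, since the period of the orbits diverges. Near the boundary, however, the local drift has a definite sign without any averaging.

\begin{lemma}\label{lem:bdry}
There is $h_0\in(0,1)$ such that $\LL H\leq0$ wherever $H\leq h_0$, for all $N$.
\end{lemma}

{\em Proof.} A lost strategy never returns, so we may assume that all $n_i\geq1$. Consider a jump $x\to x+h$ belonging to the pair $(i,j)$, and put $\Gamma=G(x)+h\cdot\nabla_xG-G(x+h)$. Since $q_i+q_j<1$, the concave function $(1+a)^{q_i}(1+b)^{q_j}$ has a negative definite Hessian at the origin. On $[-1,1]^2$ it therefore lies below its tangent plane at the origin by at least $c(a^2+b^2)$. Hence $\Gamma\geq cG\,(n_i^{-2}+n_j^{-2})$.

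As $Z$ is linear, we have the identity
\be
H(x+h)-H(x)-h\cdot\nabla_xH=-\frac{Z(h)\,h\cdot\nabla_xH+\Gamma}{Z(x+h)} .
\ee
Here $|Z(h)|\leq C/N$ and $|h\cdot\nabla_xH|\leq CH(n_i^{-1}+n_j^{-1})$, and $Z$ lies between two positive constants on the simplex. Multiply by the rates, sum over the jumps and use $\FF H=0$. The result is
\be
\LL H\leq\frac HN\left[C-c\sum_i\frac1{x_i}\sum_jx_j\,|(Ax)_j-(Ax)_i|\right].
\ee
The inner sum is continuous, and it is positive on the closed edge $x_i=0$. Indeed, at the corner $j$ it equals $|a_{ij}|$. At the other points of the edge the two strategies present have payoffs of opposite signs, which cannot both equal $(Ax)_i$. The bracket is thus negative on a neighbourhood of the boundary, and this neighbourhood contains $\{H\leq h_0\}$ for small $h_0$. \eop

\medskip
We can now finish the proof of Theorem \ref{th:centre}. Put $r_*=\sqrt{1-h_0}$ and take $r_1>\max(r_0,r_*)$. By Lemma \ref{lem:bdry} and optional stopping, a process started in $\{r\geq r_1\}$ ever enters $\{r<r_*\}$ with probability at most $\vartheta=(1-r_1^2)/h_0$. The possible entry points have $r=r_*+O(1/N)$. Let $P_N^*$ be the largest probability of internal absorption from such a point. The strong Markov property gives
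\be\label{eq:final}
\Pi^0\leq P_N\leq\Pi^0+\vartheta P_N^* .
\ee
The same inequality holds for a start at an entry point. Use it there with one fixed $r_1$ for which $\vartheta\leq1/2$. By Eq. (\ref{eq:pi0}), $P_N^*$ is then $O(1)$, $O(1/\log N)$ or $O(N^{1-\beta})$ in the three cases. Statement 3 now follows from Eqs. (\ref{eq:pi0}) and (\ref{eq:final}).

For $\beta\leq1$ we must check that $s$ is integrable at $r=1$. If $\beta=1$, then $\int_{r_0}^{r_1}s\leq\limsup_N P_N\log N<\infty$ for every $r_1$. If $\beta<1$ and the integral diverged, Eq. (\ref{eq:pi0}) would give $P_N\to1$ for every $r_0$. For $r_0$ close to $1$ this contradicts the bound $\limsup_NP_N\leq(1-r_0^2)/h_0$ from Lemma \ref{lem:bdry}. Statements 1 and 2 follow by letting first $N\to\infty$ and then $r_1\to1$ in Eq. (\ref{eq:final}), since $P_N^*$ does not depend on $r_1$. \eop

\section{Time to internal absorption at a Hopf point}\label{sec:hopf}
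\subsection{Definitions and result}
With four or more strategies a marginal fixed point can attract through its cubic terms. A sum of two or three eigenvalues of $J$ equals $\ii\omega$ only in the case $\ii\omega+\ii\omega-\ii\omega$. The normal form procedure \cite{kuz} therefore gives a complex polynomial $\xi(x)=\zeta(x-p)+O(|x-p|^2)$ such that, along the replicator flow,
\be\label{eq:nf}
\dot\xi=\ii\omega\xi+g|\xi|^2\xi+O(|x-p|^4).
\ee
We call $p$ a {\em supercritical Hopf point} if $\gamma=-\re g>0$, that is, if the first Lyapunov coefficient is negative.

\begin{theorem}\label{th:hopf}
Let $p$ be a supercritical Hopf point. If $\beta=2$, assume in addition that $p$ is accessible. Let the initial state $n/N$ converge to a point $x^0$ whose replicator orbit tends to $p$, but not exponentially fast. Put
\be
T_N=\left\{\begin{array}{ll}N^{2/3},&\beta<1,\\ N^{2/3}\log N,\quad&\beta=1,\\ N^{2\beta/3},&\beta>1.\end{array}\right.
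\ee
Then there is a constant $C$ such that, for every $L\geq1$,
\be
\liminf_{N\to\infty}\PP\left(T_N/L\leq\tau\leq LT_N\right)\geq1-C/L .
\ee
In particular the probability of internal absorption tends to one.
\end{theorem}

The excluded points of the basin form the strong stable manifold, which has codimension two. The natural length scale in the proof is $M=N^{2/3}$, the distance at which the cubic damping balances the noise. Note that $T_N$ is of the same order as $M^\beta I$, where $I=\int_1^Mt^{-\beta}dt$.

\subsection{Local drift in the presence of damped modes}
Choose an inner product on the stable subspace with $\langle y,Jy\rangle\leq-c|y|^2$. In this section we put
\be
\rho=N|\xi|,\qquad\theta=\arg\xi,\qquad R=(\rho^4+|y|^4)^{1/4},\qquad\eta=|y|/R .
\ee
We work in the neighbourhood $R\leq\delta N$ of $p$, where $\delta$ is a small constant, and write $\tau'$ for the first time at which $R\geq\delta N$. In this neighbourhood $R$ is comparable to $|z|$, and $|\nabla^kR|\leq CR^{1-k}$. From Eq. (\ref{eq:nf}) and the linearisation of the flow,
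\be\label{eq:flow}
\FF\rho=-\gamma\rho^3/N^2+O(R^4/N^3),\qquad\FF y=Jy+O(R^2/N).
\ee
Where $\rho$ is comparable to $R$ we also have $\FF\theta=\omega+O(R^2/N^2)$ and $|\nabla^k\theta|\leq CR^{-k}$. Eq. (\ref{eq:flow}) implies $|\FF R|\leq CR(\eta+R/N)$ and
\be
\FF R\leq-\gamma(1-\eta^4)^{3/2}\frac{R^3}{N^2}-cR\eta^4+C\frac{R^4}{N^3}+C\eta^3\frac{R^2}{N}.
\ee
By Young's inequality the last term is at most $\frac c2R\eta^4+CR^5/N^4$. Also $(1-\eta^4)^{3/2}\geq1-\frac32\eta^4$. For small $\delta$ we obtain
\be\label{eq:damp}
\FF R\leq-cW,\qquad W=R\eta^4+(R/M)^3 .
\ee

Let $\hat\alpha_0=\omega^{-1}\int_0^\theta(\bar\alpha_0-\alpha_0)\,d\theta'$, and define $\hat\mu_0$ in the same way. Let $\chi$ be a smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$, and set
\be\label{eq:corr}
\tilde f=f(R)+\chi(\eta)\left[\hat\alpha_0(\theta)Rf''(R)+\hat\mu_0(\theta)f'(R)\right].
\ee
We claim that, for $R$ between a large constant and $\delta N$,
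\be\label{eq:av2}
\LL\tilde f=f'\,\FF R+\bar\alpha_0(Rf''+\beta f')+O\left(f^*\left[\eta+\frac RN+\frac1R\right]\right).
\ee

To prove this, apply Eq. (\ref{eq:t2}) to $f(R)$ and Eq. (\ref{eq:t1}) to the correction. Both remainders are $O(f^*/R)$. If $\eta\geq1/4$, all terms other than $f'\FF R$ are $O(f^*)$, and the claim holds. Suppose that $\eta<1/4$. The difference $R-\rho$ vanishes to fourth order in $y$, and the nonlinear terms in $\xi$ and in the rates have relative size $O(R/N)$. So $\lambda_e/R$, $\partial_eR$ and $R\,\partial_e^2R$ take the values given by Eq. (\ref{eq:local}), up to errors $O(\eta+R/N)$. Within the error allowed in Eq. (\ref{eq:av2}), the second-order term is therefore $\alpha_0Rf''+\mu_0f'$. Within the same error, $\FF$ applied to the correction gives $(\bar\alpha_0-\alpha_0)Rf''+(\bar\mu_0-\mu_0)f'$. Adding the two and using Eq. (\ref{eq:ratio}) proves the claim.

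The errors can be absorbed by the damping. We have $\eta\leq W^{1/4}R^{-1/4}$ and $R/N\leq W^{1/2}R^{-1/2}$. By Young's inequality the square bracket in Eq. (\ref{eq:av2}) is at most $\epsilon W+C_\epsilon R^{-1/3}$, for any $\epsilon>0$. If $f'>0$ and $f^*\leq Cf'$, Eq. (\ref{eq:damp}) then gives
\be\label{eq:upper}
\LL\tilde f\leq f'(R)\left[\bar\alpha_0\left(\frac{Rf''}{f'}+\beta\right)-c\left(\frac RM\right)^3+CR^{-1/3}\right].
\ee

Finally we bring the process into this neighbourhood. Let $0<\epsilon<\delta$. At some time the replicator orbit of $x^0$ satisfies
\be\label{eq:start}
0<R/N<\epsilon,\qquad|y|<\epsilon\rho .
\ee
Otherwise $|y|\geq\epsilon\rho$ at all late times, and the second part of Eq. (\ref{eq:flow}) would force exponential convergence. By \cite{kurtz}, at that fixed time the stochastic process satisfies Eq. (\ref{eq:start}), with $\rho$ of order $N$, with probability tending to one. Since $T_N\to\infty$, we may start from such a state and let $\epsilon\to0$ at the end. The constants below do not depend on $\epsilon$ or $L$.

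\subsection{Upper bound on the absorption time}
First take $f=R^3$, so that $\tilde f=R^3+O(R^2)$ and $\tilde f(0)=0$. Eq. (\ref{eq:upper}) gives $\LL\tilde f\leq3R^2[C-c(R/M)^3]\leq CM^2$. For bounded $R$ the bound $CM^2$ holds trivially. Since $\beta\leq2$, we have $M^2T_N=O(N^{8/3})=o(N^3)$. Dynkin's formula at time $\min(\tau',LT_N)$ gives
\be\label{eq:exit}
\PP(\tau'\leq LT_N)\leq(\epsilon/\delta)^3+o(1).
\ee

Next take the function with $f(1)=0$ and
\be
f'(R)=(M/R)^\beta\,(1+R^{-\nu})\left(1+\sqrt{R/M}\right)^{2\beta-6}.
\ee
It satisfies $f^*\leq Cf'$ uniformly in $N$, and
\be
\frac{Rf''}{f'}+\beta=-\frac{\nu R^{-\nu}}{1+R^{-\nu}}-(3-\beta)\frac{\sqrt{R/M}}{1+\sqrt{R/M}} .
\ee
For $R$ above a large constant $K$, the first term on the right absorbs the term $CR^{-1/3}$ in Eq. (\ref{eq:upper}). If $K\leq R\leq M$, we are left with $\LL\tilde f\leq-c(M/R)^{\beta-1/2}\leq-c$, because $\beta>1/2$. If $R\geq M$, then $f'$ is comparable to $(M/R)^3$, and the cubic term gives $\LL\tilde f\leq-c$. Moreover $|\tilde f|\leq C(M^\beta I+M)\leq CT_N$.

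By Dynkin's formula, the mean time to leave $\{K<R<\delta N\}$ is at most $CT_N$, from any starting point. From $\{R\leq K\}$, accessibility gives absorption within unit time with probability at least $c$. Repeating these two stages shows that the mean of $\min(\tau,\tau')$ is at most $CT_N$. Markov's inequality and Eq. (\ref{eq:exit}) now give
\be\label{eq:ub}
\PP(\tau>LT_N)\leq C/L+(\epsilon/\delta)^3+o(1).
\ee

\subsection{Lower bound on the absorption time}
The process could reach the origin quickly by moving close to the stable subspace, and we have to show that this is unlikely. Let $K=K_0I$, where $K_0$ is a large constant. For large $N$ we have $1/2\leq I\leq CM^{1/2}$. Consider the region
\be
\mathcal C=\{\rho>K,\ |y|<\rho,\ R<\delta N\}.
\ee
We construct a function that is small initially, grows slowly in $\mathcal C$, and is large when one of the first two conditions fails.

The first ingredient penalises the damped modes. Put
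\be
\Delta=\frac{|y|^2}{\rho^2}-\left(\frac{C_1\rho}{N}\right)^2,\qquad \Delta_+=\max(\Delta,0),\qquad V=\Delta_+^8,
\ee
with a constant $C_1\geq1$. At points of $\mathcal C$ where $\Delta>0$ we have $\rho/N\leq|y|/(C_1\rho)$. Eq. (\ref{eq:flow}) then gives $\FF\Delta\leq(-c+C/C_1)|y|^2/\rho^2$, with constants independent of $\delta$ and $C_1$. Fix $C_1$ so large that this implies $\FF V\leq-cV$ in $\mathcal C$. We may assume that $\delta$ was chosen with $C_1\delta\leq1/2$.

Within one jump of $\mathcal C$ we have $|\nabla\Delta|\leq C/\rho$ and $|\nabla^2\Delta|\leq C/\rho^2$. By Eq. (\ref{eq:t1}) and Young's inequality,
\be\label{eq:V}
\LL V\leq-cV+\frac C\rho\left(\Delta_++\frac1\rho\right)^6\leq-c'V+C\rho^{-4}\qquad\mbox{in }\mathcal C,
\ee
with $c'>0$.

The second ingredient penalises small radii. Let $\varphi$ be smooth, with $0\leq\varphi\leq1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
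\be
f(\rho)=\int_\rho^\infty t^{-\beta}(1-t^{-\nu})\,\varphi(t/M)\,dt,\qquad\tilde f=f(\rho)+\hat\alpha_0\,\rho f''(\rho)+\hat\mu_0\,f'(\rho).
\ee
In $\mathcal C$ the radii $\rho$ and $R$ are comparable. The proof of Eq. (\ref{eq:av2}) therefore applies with $\rho$ in place of $R$ and without the cut-off $\chi$. We have $|\FF\rho|\leq C(\rho/M)^3$ and $f^*\leq C\rho^{-\beta}$, and $f^*$ vanishes for $\rho\geq3M$.

For $\rho\geq M$ it follows that $\LL\tilde f\leq CM^{-\beta}$. For $\rho\leq M$ we use
\be
\rho f''+\beta f'=-\nu\rho^{-\beta-\nu},\qquad\rho^{-\beta}(\rho/M)^3\leq M^{-\beta},\qquad\rho/N\leq\rho^{-1/2},
\ee
together with $\eta\leq\Delta_+^{1/2}+C_1\rho/N$. These give
\be\label{eq:lowf}
\LL\tilde f\leq-c\rho^{-\beta-\nu}+C\rho^{-\beta-1/2}+C\rho^{-\beta}\Delta_+^{1/2}+CM^{-\beta}.
\ee

Now let $U=\tilde f+IV$. By Young's inequality the third term in Eq. (\ref{eq:lowf}) is at most $\frac12c'V+C\rho^{-16\beta/15}$. The first part is cancelled by $I$ times the negative term in Eq. (\ref{eq:V}). We also have $I\rho^{-4}\leq\rho^{-3}$ in $\mathcal C$. The exponents $\beta+1/2$, $16\beta/15$ and $3$ all exceed $\beta+\nu$, since $1/2<\beta\leq2$ and $\nu=1/30$. For large $K_0$ we conclude that
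\be\label{eq:LU}
\LL U\leq CM^{-\beta}\qquad\mbox{throughout }\mathcal C .
\ee

It remains to compare the values of $U$. For $K-C_0\leq\rho\leq M/2$ we have $f\geq c\rho^{1-\beta}$, which dominates the correction, so that $\tilde f\geq f/2$. For larger $\rho$ we have $\tilde f\geq-CM^{-\beta}$. Hence $U\geq-CM^{-\beta}$ up to and including the exit from $\mathcal C$.

Suppose that this exit takes place before $\tau'$. Then either $\rho\leq K$, in which case $U\geq f(K)/2\geq cI$, or $|y|\geq\rho$, in which case $V\geq(3/4)^8$. In both cases $U\geq cI$. At the starting point, on the other hand, $\tilde f=0$ and $V\leq\epsilon^{16}$ by Eq. (\ref{eq:start}). Dynkin's formula and Eq. (\ref{eq:LU}) give
\be
cI\ \PP\left(\tau\leq T_N/L,\ \tau<\tau'\right)\leq I\epsilon^{16}+CM^{-\beta}(1+T_N/L).
\ee
Since $T_N\leq CM^\beta I$, this and Eq. (\ref{eq:exit}) imply
\be
\PP(\tau\leq T_N/L)\leq C/L+C\epsilon^{16}+(\epsilon/\delta)^3+o(1).
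\ee
Combining this with Eq. (\ref{eq:ub}) and letting $\epsilon\to0$ proves Theorem \ref{th:hopf}. \eop

\section{Imitation dynamics in the four-species hypercycle}\label{sec:hyper}
The hypercycle is the game with payoffs $(Ax)_j=k_{j-1}x_{j-1}$, where the rates $k_j$ are positive and the indices are cyclic. With four species its interior fixed point, $p_j\propto1/k_j$, attracts all interior replicator orbits \cite{ssw,hs}. This game lies at a Hopf point for every choice of rates, so no tuning is needed.

\begin{corollary}\label{cor:hyper}
Consider the four-species hypercycle with rational rates. Let the initial state converge to an interior point not on the line $k_1x_1=k_3x_3$, $k_2x_2=k_4x_4$. Then $1<\beta\leq2$, and the conclusion of Theorem \ref{th:hopf} holds with $T_N=N^{2\beta/3}$. For the rates $(1,k,1,k)$,
\be\label{eq:hyper}
\beta=\frac{3(k+1/k)+2+8\sqrt2}{3(k+1/k)-2+4\sqrt2}.
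\ee
\end{corollary}

The time exponent $2\beta/3$ equals $4/3$ at $k=1$, is about $1.24$ at $k=2$ and about $0.86$ at $k=10$, and tends to $2/3$ as $k\to\infty$.

\medskip
{\em Proof.} Rescale time so that $k_j=1/p_j$. The substitution $\hat x_j=k_jx_j/\sum_lk_lx_l$ turns the replicator equation into that for equal rates, up to a smooth change of time. In the variables $X=\sum_j\ii^j\hat x_j$ and $Y=\sum_j(-1)^j\hat x_j$ it becomes
\be
\dot X=\ii X-(1+\ii)\overline XY+XY^2,\qquad\dot Y=-Y+Y^3+\ii(X^2-\overline X^2).
\ee
The centre manifold is $Y=2\re[(2+\ii)X^2/5]+O(|X|^3)$. On it the coefficient of $|X|^2X$ is $-(1+3\ii)/5$. The sign of its real part is unchanged by smooth changes of coordinates and time, so $p$ is a supercritical Hopf point.

The excluded line is $X=0$. Off this line $|\frac{d}{dt}\log|X||\leq C|Y|$. If $Y$ decayed exponentially, $|X|$ would have a non-zero limit, which is impossible as the orbit tends to $p$. So the convergence is not exponential.

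The eigenvectors of $J$ are given by $\zeta(z)=\sum_j\ii^jz_j/p_j$ and $u_j=\frac14p_j(\ii^{-j}-\sum_lp_l\ii^{-l})$. For a pair $e$ formed by the species $l$ and $j$ we find
\begin{eqnarray}
j=l+1:&\quad&b_ec_e=\tfrac14\left[p_l-p_j+\ii(p_l+p_j)\right],\qquad|c_e|=\tfrac{\sqrt2}4\,p_lp_j,\nonumber\\
j=l+2:&\quad&b_ec_e=\tfrac\ii2(p_l+p_j),\qquad|c_e|=\tfrac12\,p_lp_j .
\end{eqnarray}
All six squares $(b_ec_e)^2$ have negative real part. Hence $\kappa<0$ and $\beta>1$, and $\beta=2$ only for equal rates. For the rates $(1,k,1,k)$ one obtains $\kappa=-(2+2\sqrt2)/(k+1/k+2\sqrt2)$, which is Eq. (\ref{eq:hyper}).

It remains to prove accessibility for equal rates. Take $J_wz=Jz+\ell_{12}(z)v_{12}$. Then $J_w=\mathsf{L}A$, where $\mathsf{L}=\sum_ew_ev_ev_e^T$ is positive definite on $E$. Along $\dot z=J_wz$ the form $z\cdot\mathsf{L}^{-1}z$ has derivative $2z\cdot Az=-8(z_1+z_3)^2$. So no eigenvalue has positive real part. Zero is not an eigenvalue, because $J_w$ and $J$ have the same kernel. A purely imaginary pair would force the plane $\{z\in E:z_1+z_3=0\}$ to be invariant under $J_w$. But this plane is invariant under $J$, the form $\ell_{12}(z)=4(z_1-z_4)$ does not vanish identically on it, and $v_{12}$ does not lie in it. Thus all eigenvalues of $J_w$ have negative real part, and Lemma \ref{lem:acc} applies. \eop

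\section{Conclusions}\label{sec:concl}
At the marginal fixed points studied here, internal absorption is governed by the ratio $\beta$ of transverse to radial noise, averaged over one oscillation. The neutrally stable examples of \cite{galla} are zero-sum games, and they lie at the extreme end of the range of $\beta$. Other neutrally stable rock-paper-scissors games are absorbed at the centre with a probability that decays as a payoff-dependent power of $N$, decays logarithmically, or does not decay at all. The last case occurs although the averaged drift $\bar\mu_0$ of the radius points outward in every game. The direction of the drift alone therefore does not decide whether absorption takes place.

At a supercritical Hopf point the same number fixes the order of the absorption time. All four-species hypercycles have the same replicator orbits up to a change of coordinates, yet their exponents differ. The exponent depends on how the possible moves of single players are placed relative to the oscillation, and the deterministic normal form does not contain this information.

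Some questions remain open. We have not determined the prefactor in the third case of Theorem \ref{th:centre}, or the limiting distribution of $\tau/T_N$ in Theorem \ref{th:hopf}. Our explicit examples of supercritical Hopf points all have $\beta>1$. We also do not know whether the accessibility hypothesis at $\beta=2$ can fail at such a point.

\section*{Appendix}
We prove Lemma \ref{lem:acc}. The argument adapts the stable pairs and maximal unsynchronisable sets used for the road colouring problem \cite{ckk,trahtman}. The maps in step (b) are lattice relatives of the earthquake maps in \cite{urn}.

Consider first the last assertion of the lemma. At $w_e=p_ip_j$ we have $J_w=J$, and the derivative of the simple eigenvalue $\ii\omega$ with respect to $w_e$ is $b_ec_e/(p_ip_j)$. If $\beta<2$, this has non-zero real part for some $e$. A small change of that weight moves the critical pair into the left half-plane, and leaves the other eigenvalues there.

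Now assume that all eigenvalues of $J_w$ have negative real part. For $v=\pm v_e$ write $\ell_v(z)=v\cdot Az$ and $w_v=w_e$. The admissible steps are then $z\to z+v$ with $\ell_v(z)>0$. Call $z\in\Lambda$ {\em bad} if $0$ cannot be reached from it, and {\em safe} if no bad point can be reached from it (paths of length zero are allowed). Both properties are invariant under $z\to-z$. We show that every point is safe.

\medskip
(a) {\em The admissible steps from any $z\neq0$ generate $\Lambda$ as a group.} Since $J_wz\neq0$, the entries of $Az$ are not all equal. The pairs of strategies with unequal entries form a connected graph on all $S$ strategies, and the vectors $v_e$ of such a graph generate $\Lambda$.

\medskip
(b) {\em Slips.} For $v=\pm v_e$ and $t\in\mathbb{R}$, let the slip $\sigma_{v,t}:\Lambda\to\Lambda$ add $v$ to every point with $\ell_v>t$ and fix all other points. Under a slip, a difference $z-z'$ either stays the same or makes an admissible step. Conversely, any admissible step $v$ of $z-z'$ is produced by the slip with $t=\ell_v(z')$. So the points reachable from $z-z'$ are exactly the vectors $\sigma(z)-\sigma(z')$, where $\sigma$ is a composition of slips.

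\medskip
(c) {\em It suffices to find one non-zero safe point.} By (b), $z-z'$ is safe if and only if, after any sequence of slips, the images of $z$ and $z'$ can be merged by further slips. This is an equivalence relation, because merged points stay merged. The safe points therefore form a subgroup of $\Lambda$. If it contains $z\neq0$, it contains all successors of $z$, hence all admissible steps from $z$, and by (a) it is the whole of $\Lambda$.

\medskip
(d) {\em Cliques have bounded size.} A clique is a finite subset of $\Lambda$ in which all differences of distinct points are bad. Slips map cliques bijectively onto cliques. Choose a positive definite quadratic form $Q$ with $\nabla Q(z)\cdot J_wz=-|z|^2$. Then
\be
\sum_vw_v\int_0^\infty\left[Q(\sigma_{v,t}z)-Q(z)\right]dt=\sum_{v:\,\ell_v(z)>0}w_v\ell_v(z)\left[Q(z+v)-Q(z)\right]\leq-|z|^2+C|z| .
\ee
Among the cliques of a given size choose one, $F$, that minimises $\sum_{z\in F}Q(z)$. No slip lowers this sum, so $\sum_{z\in F}(C|z|-|z|^2)\geq0$. As the points of $F$ are distinct lattice points, this bounds its size. Let $k\geq1$ be the largest size of a clique.

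\medskip
(e) {\em A non-zero safe point.} Fix $v$ such that $\ell_v$ does not vanish identically on $E$. Among the cliques of size $k$ choose one, $F$, on which $\ell_v$ has as few maximisers as possible.

Suppose that $z\neq z'$ are both maximisers. By (a) there is a step $v'$ with $\ell_{v'}(z-z')>0$ and $\ell_v(v')\neq0$. Apply the slip along $v'$ with threshold $\ell_{v'}(z')$, which moves $z$ but not $z'$. If $\ell_v(v')>0$, the new maximisers are the images of the old maximisers that moved. If $\ell_v(v')<0$, they are the old maximisers that did not move. In either case there are fewer of them, which is a contradiction.

So the maximiser $z$ is unique, and some slip along $v$ moves $z$ and no other point of $F$. Hence $F'=(F\setminus\{z\})\cup\{z+v\}$ is also a clique. For any composition $\sigma$ of slips, $\sigma F$ and $\sigma F'$ are cliques of size $k$ that share the $k-1$ points of $\sigma(F\setminus\{z\})$. If $\sigma(z+v)-\sigma(z)$ were bad, their union would be a clique of size $k+1$. By (b) the point $v$ is therefore safe, and (c) completes the proof. \eop

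\begin{thebibliography}{99}
\bibitem{rmf} T. Reichenbach, M. Mobilia and E. Frey, {\em Coexistence versus extinction in the stochastic cyclic Lotka-Volterra model}, Phys. Rev. E {\bf 74}, 051907 (2006).
\bibitem{df} A. Dobrinevski and E. Frey, {\em Extinction in neutrally stable stochastic Lotka-Volterra models}, Phys. Rev. E {\bf 85}, 051903 (2012).
\bibitem{bfp} J. Barr\'e, B. Fernandez and G. Panel, {\em Slow-fast dynamics in stochastic Lotka-Volterra systems}, arXiv:2205.04370.
\bibitem{dpt} P. Dai Pra and D. Tovazzi, {\em The dynamics of critical fluctuations in asymmetric Curie-Weiss models}, arXiv:1703.07572.
\bibitem{adp} M. Aleandri and P. Dai Pra, {\em Long time fluctuations at critical parameter of Hopf's bifurcation}, arXiv:2409.01270.
\bibitem{helbing} D. Helbing, {\em Interrelations between stochastic equations for systems with pair interactions}, Physica A {\bf 181}, 29 (1992).
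\bibitem{schlag} K. H. Schlag, {\em Why imitate, and if so, how?}, J. Econ. Theory {\bf 78}, 130 (1998).
\bibitem{galla} T. Galla, {\em Imitation, internal absorption and the reversal of local drift in stochastic evolutionary games}, arXiv:1006.2960.
\bibitem{tch} A. Traulsen, J. C. Claussen and C. Hauert, {\em Coevolutionary dynamics: from finite to infinite populations}, Phys. Rev. Lett. {\bf 95}, 238701 (2005).
\bibitem{ct} J. C. Claussen and A. Traulsen, {\em Cyclic dominance and biodiversity in well-mixed populations}, Phys. Rev. Lett. {\bf 100}, 058104 (2008).
\bibitem{urn} E. Crane, N. Georgiou, S. Volkov, A. R. Wade and R. J. Waters, {\em The simple harmonic urn}, Ann. Probab. {\bf 39}, 2119 (2011).
\bibitem{gmmw} N. Georgiou, M. V. Menshikov, A. Mijatovi\'c and A. R. Wade, {\em Anomalous recurrence properties of many-dimensional zero-drift random walks}, arXiv:1506.08541.
\bibitem{lamperti} J. Lamperti, {\em Criteria for the recurrence or transience of stochastic process I}, J. Math. Anal. Appl. {\bf 1}, 314 (1960).
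\bibitem{tw} J. Touboul and G. Wainrib, {\em Absorption properties of stochastic equations with H\"older diffusion coefficients}, arXiv:1205.0172.
\bibitem{kushner} H. J. Kushner, {\em Approximation and Weak Convergence Methods for Random Processes} (MIT Press, 1984).
\bibitem{kurtz} T. G. Kurtz, {\em Solutions of ordinary differential equations as limits of pure jump Markov processes}, J. Appl. Probab. {\bf 7}, 49 (1970).
\bibitem{hs} J. Hofbauer and K. Sigmund, {\em Evolutionary Games and Population Dynamics} (Cambridge University Press, 1998).
\bibitem{kuz} Yu. A. Kuznetsov, {\em Elements of Applied Bifurcation Theory}, 3rd ed. (Springer, 2004).
\bibitem{ssw} P. Schuster, K. Sigmund and R. Wolff, {\em Dynamical systems under constant organization I}, Bull. Math. Biol. {\bf 40}, 743 (1978).
\bibitem{ckk} K. Culik II, J. Karhum\"aki and J. Kari, {\em A note on synchronized automata and road coloring problem}, Int. J. Found. Comput. Sci. {\bf 13}, 459 (2002).
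\bibitem{trahtman} A. N. Trahtman, {\em The road coloring problem}, Israel J. Math. {\bf 172}, 51 (2009).
\end{thebibliography}

\end{document}
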